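\documentclass[a4paper,11pt]{article}

\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\aVal}{\mathbf{aVal}}
\newcommand{\cVal}{\mathbf{cVal}}
\newcommand{\acVal}{\mathbf{acVal}}
\newcommand{\Out}{\mathbf{Out}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\vinit}{v_{\mathsf{init}}}
\newcommand{\payoff}{\mathsf{payoff}}
\newcommand{\vwdom}{\succcurlyeq}

\title{A Short Proof of the Value-based Characterization\\ of Admissible Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Brenguier, P\'erez, Raskin and Sankur characterized the \emph{admissible}
strategies of a turn-based quantitative graph game with perfect information by
antagonistic and cooperative values, assuming that worst-case optimal strategies
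exist at every history. First, we give a short and direct proof of their theorem
under the same assumption. It works from the definitions alone, with no
$\varepsilon$-approximations and no analysis of how values evolve along an
outcome. Second, we show that the assumption cannot simply be dropped, and that
one additional clause makes the characterization valid without it.
\end{abstract}

\section{Introduction}

Reactive synthesis is usually modelled as a zero-sum game between a system and
its environment~\cite{PR89}. When several components pursue goals of their own,
or when the system cannot force its goal, worst-case guarantees say too little
about how to play. \emph{Admissibility} supplies a further criterion: a player
should discard a strategy if another one never pays less and sometimes pays more.

Berwanger~\cite{Ber07} developed this notion for infinite games with Boolean
objectives. Faella~\cite{Fae09} used it to select strategies in losing states,
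and it later became the basis of verification and synthesis
procedures~\cite{BRS14,BRS15}. For \emph{quantitative} objectives, the central
result is due to Brenguier, P\'erez, Raskin and
Sankur~\cite[Sec.~4]{BPRS16}. When worst-case optimal strategies exist at every
history, they show that admissibility amounts to a comparison of a few values at
each history where the player has to move. Their description of admissible
outcomes and their decision procedures rest on this characterization. Muvvala, Ho
and Lahijanian~\cite{MHL24} obtained its counterpart for quantitative
reachability games, and this line of work has been applied to
robotics~\cite{ML26}.

\paragraph{Main contributions.}
First, we reprove the characterization of~\cite{BPRS16} in its full generality,
with any finite number of players and arbitrary real payoffs
(Thm.~\ref{thm:main}). Each direction comes down to chains of inequalities, and
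no earlier result is invoked. Second, we extend the characterization, with one
more clause, to games that lack worst-case optimal strategies
(Thm.~\ref{thm:general}), and we show that this clause is needed
(Example~\ref{exa:needed}).

The proof in~\cite{BPRS16} treats two cases in each direction and contains three
$\varepsilon$-arguments. For necessity, it rewrites the negation of the condition
in a separate lemma and finds a dominating strategy in each case. For
sufficiency, its harder case tracks the antagonistic value along an outcome of a
rival strategy, and then assembles a worst-case optimal strategy that follows
this outcome. The proof in~\cite{MHL24} also negates the condition for necessity,
and it goes through two special classes of strategies for sufficiency. Two
observations let us avoid this work.
\begin{itemize}
\item If an admissible strategy cannot exceed the antagonistic value at some
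history, then switching to \emph{any} worst-case optimal strategy there must
result in a tie. These ties give all the required equalities at once.
\item If a rival is never worse than a strategy satisfying the condition, then
the rival is \emph{itself} worst-case optimal wherever the two part. So there is
no auxiliary strategy to assemble.
\end{itemize}

The tools behind these observations are not new. Switching strategies at a
history, and combining two behaviours of the opponents on disjoint subtrees, both
occur in~\cite{BPRS16}. The first inequality in~\eqref{eqn:split} below is one
half of the criterion for dominance by witness histories given by Basset, Jecker,
Pauly, Raskin and Van den Bogaard~\cite{BJPRV18}. The same comparison, of a best
case with a worst case at a point of departure, defines Li's obvious
dominance~\cite{Li17}. We prove the inequality in place. Our contribution is the
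way these tools are combined.

\paragraph{Example.}
In the game of Fig.~\ref{fig:intro}, Player~1 can guarantee a payoff of $1$ and
no more. The moves to $b$ and to $c$ are both admissible, because each leaves a
payoff above $1$ within reach. The move to $a$ does not, so it has to be compared
with the other moves that guarantee $1$. It is dominated by the move to $b$. If
we delete $b$, then every move that guarantees $1$ pays exactly $1$, and the move
to $a$ becomes admissible. These two reasons for being admissible are the two
clauses of the characterization.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[->,>=stealth,
  one/.style={draw,rectangle,minimum size=6mm},
  two/.style={draw,circle,minimum size=6mm,inner sep=1pt}]
\node[one] (s) at (0,0) {$s$};
\node[two] (a) at (-2.2,-1) {$a$};
\node[two] (b) at (0,-1) {$b$};
\node[two] (c) at (2.2,-1) {$c$};
\node (a1) at (-2.2,-2) {$1$};
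\node (b1) at (-0.5,-2) {$1$};
\node (b2) at (0.5,-2) {$2$};
\node (c1) at (1.7,-2) {$0$};
\node (c2) at (2.7,-2) {$3$};
\path (s) edge (a) edge (b) edge (c)
      (a) edge (a1)
      (b) edge (b1) edge (b2)
      (c) edge (c1) edge (c2);
\end{tikzpicture}
\caption{Player~1 moves at $s$ and Player~2 everywhere else. Each number stands
for an absorbing vertex and gives the payoff of Player~1.}
\label{fig:intro}
\end{figure}

\paragraph{Structure of the paper.}
We fix notation in Sec.~\ref{sec:prelim} and prove the characterization in
Sec.~\ref{sec:main}. Sec.~\ref{sec:ext} treats games without worst-case optimal
strategies.

\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{BPRS16}. A \emph{game} has a finite set $P$ of players
and a finite directed graph in which every vertex has a successor. The vertices
are partitioned into sets $(V_j)_{j\in P}$, and one vertex $\vinit$ is initial.
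An \emph{outcome} is an infinite path from $\vinit$, and a \emph{history} is a
non-empty finite prefix of an outcome. We write $\last(h)$ for the last vertex of
a history $h$. Each player $j$ has an arbitrary function $\payoff_j$ from
outcomes to $\mathbb{R}$. A \emph{strategy} of player $j$ assigns a successor of
$\last(h)$ to each history $h$ with $\last(h)\in V_j$.

Fix a game and a player $i$. The letters $\sigma,\tau$ denote strategies of
player $i$. The letters $\alpha,\beta,\gamma$ denote \emph{profiles}, that is,
tuples with one strategy for each of the other players. Let
$\Out_h(\sigma,\alpha)$ be the outcome that begins with $h$ and continues from
$\last(h)$ according to $\sigma$ and $\alpha$, and put
\[
  p_h(\sigma,\alpha)=\payoff_i\bigl(\Out_h(\sigma,\alpha)\bigr).
\]
We omit the subscript when $h=\vinit$. A history $h$ is \emph{compatible} with
$\sigma$ if it is a prefix of $\Out(\sigma,\alpha)$ for some $\alpha$. For such
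an $\alpha$ we have $\Out(\sigma,\alpha)=\Out_h(\sigma,\alpha)$.

The strategy $\sigma[h\leftarrow\tau]$ agrees with $\tau$ on $h$ and its
extensions, and with $\sigma$ on all other histories. We use the same notation,
player by player, for profiles.

\paragraph{Dominance.}
Write $\sigma'\vwdom\sigma$ if $p(\sigma,\alpha)\le p(\sigma',\alpha)$ for all
$\alpha$. If in addition $\sigma\vwdom\sigma'$ fails, then $\sigma'$ \emph{weakly
dominates} $\sigma$. A strategy $\sigma$ is \emph{admissible} if no strategy
weakly dominates it, in other words if $\sigma'\vwdom\sigma$ always implies
$\sigma\vwdom\sigma'$.

The relation $\vwdom$ is inherited by any history $h$ compatible with both
strategies:
\begin{equation}\label{eqn:inherit}
  \sigma'\vwdom\sigma
  \quad\Longrightarrow\quad
  p_h(\sigma,\alpha)\le p_h(\sigma',\alpha)\ \text{ for all }\alpha. \tag{H}
\end{equation}
Indeed, change $\alpha$ on the proper prefixes of $h$ so that the other players
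move along $h$. Against the resulting profile, $\sigma$ and $\sigma'$ produce
$\Out_h(\sigma,\alpha)$ and $\Out_h(\sigma',\alpha)$.

\paragraph{Antagonistic and cooperative values.}
Values are taken in $\mathbb{R}\cup\{-\infty,+\infty\}$. The \emph{antagonistic}
and \emph{cooperative} values of $\sigma$ at $h$, and the antagonistic value of
$h$, are
\begin{gather*}
  \aVal(h,\sigma)=\inf_\alpha p_h(\sigma,\alpha),\qquad
  \cVal(h,\sigma)=\sup_\alpha p_h(\sigma,\alpha),\\
  \aVal(h)=\sup_\sigma\aVal(h,\sigma).
\end{gather*}
A strategy $\tau$ is \emph{worst-case optimal at $h$} if
$\aVal(h,\tau)=\aVal(h)$. The \emph{antagonistic-cooperative} value of $h$ is
\[
  \acVal(h)=\sup\{\cVal(h,\tau)\mid \tau\text{ is worst-case optimal at }h\},
\]
with $\sup\emptyset=-\infty$. The hypothesis of the characterization is the
following. It is made for all players in~\cite{BPRS16}, but only player $i$
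matters.

\begin{assumption}\label{ass:wco}
Player $i$ has a worst-case optimal strategy at every history.
\end{assumption}

\section{Value-based Characterization of Admissible Strategies}\label{sec:main}

Following~\cite{BPRS16}, let $\star(h,\sigma)$ be the statement that one of these
two clauses holds:
\begin{gather}
  \cVal(h,\sigma)>\aVal(h), \label{eqn:one}\\
  \aVal(h,\sigma)=\cVal(h,\sigma)=\aVal(h)=\acVal(h). \label{eqn:two}
\end{gather}
Under~\eqref{eqn:one}, the strategy may earn more than the antagonistic value.
Under~\eqref{eqn:two}, it earns exactly this value, and so does every worst-case
optimal strategy.

\begin{theorem}[Brenguier, P\'erez, Raskin and Sankur]\label{thm:main}
Suppose that Assumption~\ref{ass:wco} holds. A strategy $\sigma$ of player $i$ is
admissible if and only if $\star(h,\sigma)$ holds at every history $h$ compatible
with $\sigma$ such that $\last(h)\in V_i$.
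\end{theorem}

\begin{proof}
\fbox{$\Rightarrow$}
Let $\sigma$ be admissible, and let $h$ be a history compatible with $\sigma$ at
which~\eqref{eqn:one} fails. Take any $\tau$ that is worst-case optimal at $h$,
and put $\sigma'=\sigma[h\leftarrow\tau]$. For all $\alpha$,
\begin{equation}\label{eqn:tie}
  p_h(\sigma,\alpha)\le\cVal(h,\sigma)\le\aVal(h)\le p_h(\tau,\alpha)
  =p_h(\sigma',\alpha).
\end{equation}
Against a given profile, the outcomes of $\sigma$ and $\sigma'$ coincide unless
both pass through $h$, so $\sigma'\vwdom\sigma$. Admissibility gives
$\sigma\vwdom\sigma'$. As $h$ is compatible with both strategies,
\eqref{eqn:inherit} forces equality throughout~\eqref{eqn:tie}, for all $\alpha$.
Hence $\aVal(h,\sigma)=\cVal(h,\sigma)=\aVal(h)=\cVal(h,\tau)$. This holds for
every worst-case optimal $\tau$, and there is at least one, so~\eqref{eqn:two}
follows.

\medskip\noindent
\fbox{$\Leftarrow$}
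Let $\sigma'\vwdom\sigma$ and fix $\alpha$. We show that
$p(\sigma',\alpha)\le p(\sigma,\alpha)$. We may assume that $\Out(\sigma,\alpha)$
and $\Out(\sigma',\alpha)$ differ. Their longest common prefix $h$ is compatible
with both strategies. Since the other players use $\alpha$ in both outcomes,
$\last(h)\in V_i$ and $\sigma(h)\ne\sigma'(h)$.

Given any two profiles $\beta,\beta'$, put
$\gamma=\beta[h\sigma'(h)\leftarrow\beta']$. From $h$ on, $\gamma$ plays as
$\beta$ against $\sigma$ and as $\beta'$ against $\sigma'$. Thus
$p_h(\sigma,\beta)\le p_h(\sigma',\beta')$, by~\eqref{eqn:inherit} applied to
$\gamma$. Taking the supremum over $\beta$ and the infimum over $\beta'$, we get
\begin{equation}\label{eqn:split}
  \cVal(h,\sigma)\le\aVal(h,\sigma')\le\aVal(h).
\end{equation}
This rules out~\eqref{eqn:one}, so~\eqref{eqn:two} holds. The two ends
of~\eqref{eqn:split} are then equal, which makes $\sigma'$ worst-case optimal at
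$h$. Therefore
\[
  p(\sigma',\alpha)\le\cVal(h,\sigma')\le\acVal(h)=\aVal(h,\sigma)
  \le p(\sigma,\alpha). \qedhere
\]
\end{proof}

\section{Extensions and Future Work}\label{sec:ext}

\paragraph{Games without worst-case optimal strategies.}
The proof above uses Assumption~\ref{ass:wco} only once: in the direction
$\Rightarrow$, at the history $h$ under consideration. To cover all games, it is
enough to allow a third clause:
\begin{equation}\label{eqn:three}
  \cVal(h,\sigma)=\aVal(h)\ \text{ and no strategy is worst-case optimal at }h.
\end{equation}

\begin{theorem}\label{thm:general}
In any game as defined in Sec.~\ref{sec:prelim}, a strategy $\sigma$ of player
$i$ is admissible if and only if one of~\eqref{eqn:one}, \eqref{eqn:two}
and~\eqref{eqn:three} holds at every history $h$ compatible with $\sigma$ such
that $\last(h)\in V_i$.
\end{theorem}

\begin{proof}
\fbox{$\Rightarrow$}
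Let $\sigma$ be admissible and let $h$ be compatible with $\sigma$. If some
strategy is worst-case optimal at $h$, the previous proof gives~\eqref{eqn:one}
or~\eqref{eqn:two}. Otherwise it suffices to exclude $\cVal(h,\sigma)<\aVal(h)$.
In that case some $\tau$ would satisfy $\aVal(h,\tau)>\cVal(h,\sigma)$. Then
$\sigma[h\leftarrow\tau]$ would earn strictly more than $\sigma$ against the
profiles that lead to $h$, of which there is at least one, and the same against
all others. This contradicts admissibility.

\medskip\noindent
\fbox{$\Leftarrow$}
Follow the previous proof up to~\eqref{eqn:split}. Besides~\eqref{eqn:one}, these
inequalities rule out~\eqref{eqn:three}, since $\cVal(h,\sigma)=\aVal(h)$ makes
$\sigma'$ worst-case optimal at $h$. So~\eqref{eqn:two} holds, and the proof ends
as before.
\end{proof}

\begin{example}[The third clause is needed]\label{exa:needed}
Player~1 owns the initial vertex $s$, where the choice is to stay or to move to
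$u$. Player~2 owns all other vertices, and at $u$ chooses between two absorbing
vertices $t_0$ and $t_1$. For $k\in\{0,1\}$ and $n\ge2$, let
\[
  \payoff_1(s\,u\,t_k^\omega)=k,\qquad
  \payoff_1(s^n u\,t_k^\omega)=1-\tfrac1n,\qquad
  \payoff_1(s^\omega)=0.
\]
For Player~1 we have $\aVal(s)=1$, and no strategy attains this value. Let
$\sigma$ move to $u$ at once. If Player~2 always chooses $t_1$, then $\sigma$
earns $1$, while every strategy that begins by staying in $s$ earns less. All
remaining strategies produce the same outcomes as $\sigma$. Hence $\sigma$ is
admissible. However, $\aVal(s,\sigma)=0$ and $\cVal(s,\sigma)=1=\aVal(s)$, so
$\star(s,\sigma)$ fails. Thus Thm.~\ref{thm:main} is false without
Assumption~\ref{ass:wco}.
\end{example}

\paragraph{Towards restricted opponents.}
Our proofs never use the finiteness of the graph. They do rely on the freedom of
the other players to steer the play to a given history, in~\eqref{eqn:inherit},
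and to behave independently after two different moves, in~\eqref{eqn:split}. This
freedom may be lost under imperfect information, or when the other players are
confined to a subset of their strategies, as in iterated elimination. We leave
open how much of the argument survives in those settings.

\end{document}
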